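# Prediction Before Convergence: The Exact Minimax Error of Stochastic Zeroth-order Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for stochastic zeroth-order algorithms are usually built after the iterates have settled near the minimizer $x^*$. For least squares in dimension $d$, this takes at least of order $d^2$ samples. We determine how well a prediction $c^\top x^*$ can be estimated earlier. Suppose that two function values are observed on each of $n=d^\gamma$ samples, where $0<\gamma<2$, that the Hessian has spectrum in $[\mu,L]$, and that $\|x^*\|\le1=\|c\|$. Asymptotically, no estimator of $x^*$ improves on the zero vector in the worst case. Nevertheless, whenever $1/(2-\gamma)$ is not an integer, the minimax error of the prediction converges to
$$1\Big/T_r\Big(\frac{L+\mu}{L-\mu}\Big),\qquad r=\Big\lceil\frac1{2-\gamma}\Big\rceil,$$
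where $T_r$ is the Chebyshev polynomial. The error is therefore a staircase, with drops at $n=d,d^{3/2},d^{5/3},\dots$. If $c$ is disclosed only after the queries, $r$ is replaced by $r-1$. The same limits give the half-lengths of the shortest valid confidence intervals. They are attained by a mini-batch zeroth-order gradient algorithm, and the lower bounds hold for all adaptive algorithms.

## 1. Introduction

We study the least-squares problem
$$x^*=\arg\min_{x\in\mathbb R^d}\{f(x)=\mathbb E[F(x,\zeta)]\},\qquad F(x,\zeta)=\tfrac12(a^\top x-b)^2,\tag{1}$$
when the samples $\zeta=(a,b)$ are hidden and only two values of $F(\cdot,\zeta)$ are reported for each of them. The standard method runs the stochastic gradient algorithm with finite differences along random directions [DJWW15, NS17, Sha17].

Jin, Xiao and Balasubramanian [JXB21] proved a central limit theorem for the Polyak–Ruppert average of this method and used it to build confidence intervals for linear functionals of the solution. Their dimension is fixed. When $d$ is large, there is a long initial period, $n\ll d^2$, during which no algorithm can locate $x^*$. We ask how short a valid interval for a prediction can be during that period.

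### 1.1. Our Contributions

- We find the exact limit of the minimax error of a prediction when $n=d^\gamma$ and $\gamma<2$, apart from the exponents at which it jumps. It equals the worst-case error of $\lceil1/(2-\gamma)\rceil$ steps of Chebyshev iteration with exact gradients.
- We show that knowing the test point before querying is worth exactly one such step.
- We show that the third and all later steps of the staircase require adaptive queries.

For $L/\mu=3$, the limiting errors are as follows.

| Range of $\gamma$ | $(0,1)$ | $(1,\frac32)$ | $(\frac32,\frac53)$ | $(\frac53,\frac74)$ |
|---|---|---|---|---|
| $c^\top x^*$, with $c$ known in advance | $1/2$ | $1/7$ | $1/26$ | $1/97$ |
| $c^\top x^*$, with $c$ disclosed afterwards | $1$ | $1/2$ | $1/7$ | $1/26$ |
| $x^*$, in Euclidean norm | $1$ | $1$ | $1$ | $1$ |

### 1.2. Motivating Application

The application proposed in [JXB21] is a linear blend of about 200 rating predictors, fitted from reported losses because the true ratings are withheld. The quantity of interest is the blended rating $c^\top x^*$ of an item whose base predictions form the vector $c$. Here $d^2$ is already $40{,}000$, so a limited query budget can leave the blend unidentified. The items may be listed before training or may arrive afterwards, and we treat both cases.

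### 1.3. Related Works on Inference from Limited Information

For fixed $d$, central limit theorems and online confidence intervals in the zeroth-order setting are given in [JXB21, CLLZ21]. Minimax bounds for optimization with two function values appear in [DJWW15]. For linear regression from queries, [SK23] obtains the squared error $d^2/n$ up to logarithms when $n\gtrsim d^2\log d$. These results do not describe a single prediction when $n\ll d^2$.

The closest work is that of Kong and Valiant [KV18]. With fully observed, well-conditioned data, they estimate the unexplained variance to accuracy $O(\epsilon)$ from roughly $d^{1-1/\log(1/\epsilon)}$ samples, and they prove a lower bound of the same form. We borrow their idea that polynomial approximation of an inverse matrix makes a functional estimable before the model is; see also [LNS99]. In our problem the observations are chosen adaptively, which can change the difficulty of estimating a functional [BRS20]. We identify each critical exponent and the limiting error between consecutive ones.

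Several tools also have antecedents. Chebyshev step sizes go back to [You53], and our finite-dimensional instance is of the type used in [Nem92]. Combining Gaussian interpolation with derivative bounds for an acceptance probability follows work on the Forrelation problem [RT19, BS21], and Lemma 3.4 plays the role of the Fourier bound for decision trees in [SSW21]. Overlaps of adaptive queries with a planted vector are tracked in [SER18]. Signed kernels are used to compare statistical models in [LBP24].

Section 2 presents the algorithm, and Section 3 establishes its optimality. Proofs are in the appendices.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We put $p=d+1$ and let $\mathbb S$ be the space of real symmetric $p\times p$ matrices. Constants $C$ may depend on all fixed parameters, but not on $n$, $d$ or the algorithm.

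## 2. Prediction with a Mini-batch Zeroth-order Gradient Algorithm

### 2.1. Preliminaries

**Assumption 2.1.** In each round $t=1,\dots,n$, the algorithm selects two points of $\mathbb R^d$, using earlier observations and its own randomness. It then observes $F(\cdot,\zeta_t)$ at both points. The samples $\zeta_t$ are independent with law $\Pi$.

The algorithm outputs an estimate $\hat\theta$ of $\theta=c^\top x^*$, where $\|c\|=1$. It is *targeted* if the queries may depend on $c$, and *untargeted* if only the final estimate may.

**Assumption 2.2.** Fix $0<\mu<L$ and $K\ge48L^2$. The law $\Pi$ belongs to the class $\mathcal P_d$ defined by
$$\mu\mathbf I\preceq H:=\mathbb E[aa^\top]\preceq L\mathbf I,\qquad\|x^*\|\le1,\qquad\mathbb E(w^\top\zeta)^4\le K\|w\|^4\quad\text{for all }w\in\mathbb R^p.$$

The linear model need not be well specified. The condition on $K$ ensures that the moment bound holds for centered Gaussian laws with covariance at most $4L\mathbf I$. Our lower bounds use only such laws.

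### 2.2. Bias and Variance

For $k\ge0$, let
$$\varepsilon_k=1\Big/T_k\Big(\frac{L+\mu}{L-\mu}\Big),\qquad P_k(\lambda)=\varepsilon_kT_k\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big)=\prod_{j=1}^k(1-\eta_j\lambda),$$
where $\eta_j^{-1}=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{(2j-1)\pi}{2k}$. Thus $\varepsilon_0=1$, and $|P_k|\le\varepsilon_k$ on $[\mu,L]$. For any fixed $\nu>0$, define
$$G_\nu(x,\zeta,u)=\frac{F(x+\nu u,\zeta)-F(x-\nu u,\zeta)}{2\nu}\,u.$$

**Algorithm 1.** Given $k\ge1$, set $x_0=0$. For $j=1,\dots,k$:

1. Draw $\lfloor n/k\rfloor$ independent directions $u\sim N(0,\mathbf I_d)$. In the targeted version, when $j=k$, take all directions equal to $c$ instead.
2. Let $\bar G_j$ be the average of $G_\nu(x_{j-1},\zeta,u)$ over these directions, with a new sample for each.
3. Set $x_j=x_{j-1}-\eta_j\bar G_j$.

The output is $\hat\theta=c^\top x_k$.

**Proposition 2.1.** *Fix $k\ge1$ and let $k\le n\le d^2$. For every $\Pi\in\mathcal P_d$ and unit vector $c$, Algorithm 1 satisfies $|\mathbb E\hat\theta-\theta|\le\varepsilon_k$ and*
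$$\operatorname{Var}\hat\theta\le\begin{cases}C\,(d^2/n)^k\,d^{-1}&\text{in the untargeted version},\\ C\,(d^2/n)^{k-1}(d^{-1}+n^{-1})&\text{in the targeted version}.\end{cases}$$

**Remark 2.1.** Each step can multiply the squared norm of the iterate by $d^2/n$, so $x_k$ is useless as an estimate of $x^*$. However, its noise is spread over $d$ directions. A single prediction remains stable until the accumulated factor reaches $d$.

## 3. The Exact Minimax Error

Define
$$\mathcal R(n,d)=\inf\ \sup_{\Pi\in\mathcal P_d,\ \|c\|=1}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},$$
where the infimum is over targeted algorithms. Let $\mathcal L_\alpha(n,d)$ be the infimum of all $h$ for which some targeted algorithm has $\mathbb P(|\hat\theta-\theta|\le h)\ge1-\alpha$ for all $\Pi$ and $c$. Let $\mathcal R^\circ$ and $\mathcal L^\circ_\alpha$ be the corresponding quantities for untargeted algorithms.

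**Theorem 3.1.** *Let $d\to\infty$ and $\log n/\log d\to\gamma\in(0,2)$. Suppose that $1/(2-\gamma)$ is not an integer, and put $r=\lceil1/(2-\gamma)\rceil$. Then, for every $\alpha\in(0,1/2)$,*
$$\lim\mathcal R=\lim\mathcal L_\alpha=\varepsilon_r,\qquad\lim\mathcal R^\circ=\lim\mathcal L_\alpha^\circ=\varepsilon_{r-1}.$$

The minimax errors are nonincreasing in $n$, and $\varepsilon_k\downarrow0$. This gives the following.

**Corollary 3.1.** *As $d\to\infty$, a prediction can be estimated with uniformly vanishing error if and only if $n\ge d^{2-o(1)}$.*

**Proposition 3.1.** *Let $d\to\infty$ and $\log n/\log d\to\gamma\in(0,2)$.*

*(a) The minimax value of $\mathbb E\|\hat x-x^*\|^2$ over $\mathcal P_d$ tends to $1$.*

*(b) If the query points may depend on $c$ but not on the observed values, the minimax error for $\theta$ is at least $\varepsilon_2-o(1)$.*

### 3.1. Reduction to Gaussian Measurements

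A *measurement algorithm* interacts with an unknown $M\in\mathbb S$. For $t=1,\dots,N$, it adaptively chooses $A_t\in\mathbb S$ with $\|A_t\|_F\le1$ and observes
$$y_t=\langle A_t,M\rangle+\sigma g_t,$$
where the $g_t$ are independent standard normal variables. We write
$$S=N/\sigma^2,\qquad\delta=S/p^2.$$
Constants below do not depend on $N$ or $\sigma$, nor on the parameter $D$ introduced in (2).

**Lemma 3.1.** *Fix an integer $q\ge1$. For every zeroth-order algorithm and $\sigma\in(0,1)$, there is a measurement algorithm with $N=3n$ and the following property. Whenever $\frac\mu4\mathbf I\preceq M\preceq4L\mathbf I$, its output is within total variation distance $Cn\sigma^{2q}$ of the output of the original algorithm under $\Pi=N(0,M)$. It is untargeted, or nonadaptive, if the original algorithm is.*

With $s$ function values per sample, the same proof gives $N=ns(s+1)/2$. Hence Theorem 3.1 holds for every fixed $s\ge2$.

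### 3.2. Two Priors

Fix $\mu<\mu'<L'<L$ and $0<\rho<1$. Define $\varepsilon'_k$ as $\varepsilon_k$, with $\mu',L'$ in place of $\mu,L$.

**Lemma 3.2.** *For each $k\ge0$, there are a symmetric tridiagonal matrix $H_0$ and a vector $z$, indexed by $0,\dots,k$, such that $H_0$ has spectrum in $[\mu',L']$, $\|z\|=\rho$, $z_0=\rho\varepsilon_k'$, and $H_0z$ is a multiple of the last basis vector.*

Consequently the matrix
$$M_+=\begin{pmatrix}H_0&H_0z\\z^\top H_0&z^\top H_0z+L\end{pmatrix},$$
indexed by $0,\dots,k+1$, is tridiagonal. Fix $m\in\{0,\dots,k\}$, and let $M_-$ be $M_+$ with the signs of the entries $(m,m+1)$ and $(m+1,m)$ reversed.

We embed these matrices along random directions. Let $v_{k+1}$ be the last basis vector of $\mathbb R^p$, which is the coordinate of the response. Let $v_1,\dots,v_k$ be independent $N(0,\mathbf I_p/p)$ vectors. The vector $v_0$ is either $(c,0)$ for a fixed $c$, or a further independent $N(0,\mathbf I_p/p)$ vector. In the second case, $c$ is obtained by normalizing its first $d$ coordinates.

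Put $V=(v_0,\dots,v_{k+1})$ and, for $\tau\in[-1,1]$,
$$J^\tau=\tfrac{1+\tau}2M_++\tfrac{1-\tau}2M_--\mu'\mathbf I,\qquad X_\tau=\mu'\mathbf I_p+VJ^\tau V^\top.$$
The two priors are the laws of
$$M=X_{\pm1}+D^{-1/2}W,\tag{2}$$
where $W$ is an independent standard Gaussian element of $\mathbb S$ and $0<D\le\infty$.

**Lemma 3.3.** *Let $D/d\to\infty$. Under either prior, with probability tending to one, $\frac\mu4\mathbf I\preceq M\preceq4L\mathbf I$ and $N(0,M)\in\mathcal P_d$. Moreover, $\theta\to\pm\rho\varepsilon_k'$ in probability.*

### 3.3. Indistinguishability

Fix a measurement algorithm, a function $\phi$ of its output with $|\phi|\le1$, and $D<\infty$. Let $\Phi(X)$ be the expectation of $\phi$ when $M=X+D^{-1/2}W$. As a Gaussian smoothing of a bounded function, $\Phi$ has bounded derivatives of all orders.

Let $\partial_{ij}$ denote differentiation in the direction $(e_ie_j^\top+e_je_i^\top)/2$. Regard $\partial=(\partial_{ij})$ as a symmetric matrix of commuting operators, with matrix powers $\partial^\ell$. Thus $\partial^\ell\Phi$ takes values in $\mathbb S$. The next lemma is the main estimate.

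**Lemma 3.4.** *For each fixed $\ell\ge1$ and all $X\in\mathbb S$,*
$$\|\partial^\ell\Phi(X)\|\le C\log(2N)\sqrt{DS^{\ell-1}}.$$
*If $\ell\ge2$, then also $|\operatorname{tr}\partial^\ell\Phi(X)|\le CS^{\ell/2}$.*

**Lemma 3.5.** *Let $\delta\le1$, and let $\Delta$ be the total variation distance between the outputs of a measurement algorithm under the two priors.*

*(a) If $v_0$ is fixed, $k\ge1$, $m=\lfloor k/2\rfloor$ and $D<\infty$, then $\Delta\le C\big(\log(2N)\sqrt{D\delta^k}+\delta\big)$.*

*(b) If $v_0$ is Gaussian, $m=0$, $D=\infty$ and the algorithm is untargeted, then $\Delta\le C\sqrt{\delta+p\delta^{k+1}}$.*

**Proof Sketch of Theorem 3.1.** The priors join the test point to the response by a path of hidden vectors. They differ in the sign of one edge, which determines the sign of $\theta$. In the targeted case, we differentiate in the weight of the middle edge and integrate by parts $r$ times in the hidden vectors. This produces $p^{-r}\partial^{r+1}\Phi$. The perturbation $W$ vanishes in operator norm, yet it replaces one factor $S$ by $D\approx d$ in Lemma 3.4. The priors are therefore indistinguishable when $d(n/d^2)^r$ is polynomially small. This is exactly when the variance bound for $r+1$ steps of Algorithm 1 diverges polynomially. The full proof is in Appendix B.

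## 4. Conclusion

Below $d^2$ samples, the minimax error of a zeroth-order prediction takes the discrete values of Chebyshev iteration, and a fixed number of large mini-batches attains them. We have not described the transitions at $n=d^{2-1/j+o(1)}$, where monotonicity only places the error between the adjacent steps. The algorithm uses $\mu$ and $L$, and the intervals also use the bound on $\|x^*\|$. The corresponding question for logistic regression remains open.

## Appendix A. Proofs for Section 2

**Proof of Proposition 2.1.** Since $F$ is quadratic, $G_\nu(x,\zeta,u)=(a^\top x-b)(a^\top u)u$. For a unit vector $w$, Assumption 2.2 and the Cauchy–Schwarz inequality give
$$\mathbb E[(a^\top x-b)^2(a^\top w)^2]\le K(1+\|x\|^2).\tag{3}$$
For Gaussian $u$, we have $\mathbb EG_\nu=H(x-x^*)$ and
$$\mathbb E(w^\top G_\nu)^2=\mathbb E\big[(a^\top x-b)^2(\|a\|^2+2(a^\top w)^2)\big]\le(d+2)K(1+\|x\|^2).$$

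Let $\xi_j$ be $\bar G_j$ minus its conditional mean, and put $R_j=1+\mathbb E\|x_j\|^2$. For a batch with Gaussian directions,
$$x_j-x^*=(\mathbf I-\eta_jH)(x_{j-1}-x^*)-\eta_j\xi_j,\qquad\mathbb E(w^\top\xi_j)^2\le C\frac dnR_{j-1}.\tag{4}$$
Summing over a basis and using $n\le d^2$ gives $R_j\le C(d^2/n)R_{j-1}$. Hence
$$R_j\le C(d^2/n)^j,\qquad\mathbb E(w^\top\xi_j)^2\le C(d^2/n)^j/d.$$

If the last batch uses $u=c$, the recursion in (4) holds at $j=k$ after multiplication by $c^\top$. In that case (3) gives $\mathbb E(c^\top\xi_k)^2\le CR_{k-1}/n$. In both versions,
$$\hat\theta-\theta=-c^\top P_k(H)x^*-\sum_{j=1}^k\eta_j\,c^\top\prod_{i>j}(\mathbf I-\eta_iH)\,\xi_j.$$
The first term has absolute value at most $\varepsilon_k$. The others are centered and uncorrelated, and their coefficient vectors are deterministic and bounded. Adding their variances proves the claim. ∎

## Appendix B. Proofs for Section 3

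**Proof of Lemma 3.1.** We have $F(x,\zeta)=\frac12((x,-1)^\top\zeta)^2$. The two values in a round are therefore functions of $Y=Q^\top\zeta$, where $Q\in\mathbb R^{p\times2}$ has orthonormal columns and is determined by the query points. Here $Y\sim N(0,\Sigma)$, and $\Sigma=Q^\top MQ$ lies in the compact set $\mathcal C=\{\frac\mu4\mathbf I_2\preceq\Sigma\preceq4L\mathbf I_2\}$.

Take the three measurements $A=QEQ^\top$, where $E$ runs through an orthonormal basis of the symmetric $2\times2$ matrices. They yield $\hat\Sigma=\Sigma+\sigma G$, with $G$ standard Gaussian in that space. We now simulate $Y$ from $\hat\Sigma$.

Let $\varphi(y,\Sigma)$ be the $N(0,\Sigma)$ density. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in the positive definite cone and equal to one near a compact neighborhood $\mathcal C'$ of $\mathcal C$. Put
$$\psi(y,\Sigma)=\chi(\Sigma)\varphi(y,\Sigma)+(1-\chi(\Sigma))\varphi(y,\mathbf I_2),\qquad\psi_\sigma=\sum_{j<q}\frac{(-\sigma^2/2)^j}{j!}\Delta_\Sigma^j\psi,$$
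where $\Delta_\Sigma$ is the Laplacian in $\Sigma$. Every $\Sigma$-derivative of $\psi$ is bounded in $L^1(dy)$, uniformly in $\Sigma$, and $\int\psi_\sigma\,dy=1$. Integrating the identity
$$\frac d{dt}\Big[e^{t\Delta_\Sigma}\sum_{j<q}\frac{(-t\Delta_\Sigma)^j}{j!}\psi\Big]=\frac{(-t)^{q-1}}{(q-1)!}e^{t\Delta_\Sigma}\Delta_\Sigma^q\psi$$
over $0\le t\le\sigma^2/2$ gives
$$\|\mathbb E\psi_\sigma(\cdot,\hat\Sigma)-\varphi(\cdot,\Sigma)\|_{L^1}\le C\sigma^{2q}\qquad(\Sigma\in\mathcal C).$$

On $\mathcal C'$ we have $|\Delta_\Sigma^j\psi|\le C(1+\|y\|)^{4j}\varphi$. There, $\psi_\sigma$ can be negative only where $\sigma^2(1+\|y\|)^4\ge1/C$, so its negative part has mass at most $C\sigma^{2q}$ by Markov's inequality. Also $\mathbb P(\hat\Sigma\notin\mathcal C')\le C\sigma^{2q}$, and $\psi_\sigma$ is always bounded in $L^1$.

Draw $Y$ from the normalized positive part of $\psi_\sigma(\cdot,\hat\Sigma)$. This density differs from $\psi_\sigma$ in $L^1$ by at most twice the negative mass. Each round is thus simulated with error at most $C\sigma^{2q}$, and the errors add over the $n$ rounds. ∎

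**Proof of Lemma 3.2.** For $k=0$, take $H_0=\mu'$ and $z=\rho$. For $k\ge1$ and $0\le i\le k$, put
$$\lambda_i=\frac{L'+\mu'}2-\frac{L'-\mu'}2\cos\frac{i\pi}k,\qquad\alpha_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}.$$
The $\alpha_i$ alternate in sign. They are divided-difference weights, so $\sum_i\alpha_i\lambda_i^j=0$ for $0\le j<k$.

Let $\beta_i$ be proportional to $|\alpha_i|/\lambda_i$, with $\sum_i\beta_i=1$. Set
$$H_0=\operatorname{diag}(\lambda_i),\qquad c_0=(\sqrt{\beta_i})_i,\qquad z=\rho\big((-1)^i\sqrt{\beta_i}\big)_i.$$
Then $c_0^\top H_0^jz=0$ for $1\le j\le k$. Let $\tilde P_k$ be $P_k$ formed with $\mu',L'$. Since $\tilde P_k(0)=1$ and $\tilde P_k(\lambda_i)=(-1)^i\varepsilon_k'$,
$$c_0^\top z=c_0^\top\tilde P_k(H_0)z=\rho\varepsilon'_k.$$

The vectors $c_0,H_0c_0,\dots,H_0^kc_0$ are independent, because the $\lambda_i$ are distinct and the $\beta_i$ are positive. Pass to their Gram–Schmidt basis. In this basis $c_0$ is the first vector, $H_0$ is tridiagonal, and $H_0z$ is orthogonal to all basis vectors but the last. ∎

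**Proof of Lemma 3.3.** The quadratic form of $M_+$ at $(w,t)$ is $(w+tz)^\top H_0(w+tz)+Lt^2$. Its spectrum therefore lies in $[\mu/3,3L]$. The matrix $M_-$ is the conjugate of $M_+$ by the map that negates coordinates $0,\dots,m$.

Orthonormalize the columns of $V$ in the order $v_{k+1},v_0,\dots,v_k$, and call the result $\bar V$. Its column with index $0$ is $(c,0)$. Put $\bar M=\mu'\mathbf I+\bar VJ^{\pm1}\bar V^\top$. This matrix acts as $M_\pm$ on the range of $\bar V$ and as $\mu'\mathbf I$ on the orthogonal complement. Thus $N(0,\bar M)$ has Hessian spectrum in $[\mu',L']$, $\|x^*\|=\rho$ and $\theta=\pm\rho\varepsilon'_k$.

Since $k$ is fixed, $\|V-\bar V\|\to0$ in probability. Also $\|W\|=O_{\mathbb P}(\sqrt p)$. Hence $\|M-\bar M\|\to0$ in probability. Near $\bar M$, the Hessian and the minimizer are Lipschitz functions of $M$ in operator norm, with constants independent of $d$. The claims follow. ∎

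The bounds in the next two lemmas are uniform over algorithms. We may therefore condition on all internal randomness and assume that $A_t$ is a function of $y_{<t}=(y_1,\dots,y_{t-1})$.

**Proof of Lemma 3.4.**

*Step 1: integrating out $W$.* For a fixed transcript $y$, define $\mathcal A:\mathbb S\to\mathbb R^N$ by $(\mathcal Ah)_t=\langle A_t,h\rangle$. Given $M$, the likelihood of $y$ is the $N(\mathcal AM,\sigma^2\mathbf I)$ density at $y$. After integration over $W$, it becomes the $N(\mathcal AX,\Gamma)$ density at $y$, where $\Gamma=\sigma^2\mathbf I+\mathcal A\mathcal A^*/D$.

Write $\Gamma=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular and positive on the diagonal, and put
$$\xi=\Lambda^{-1}(y-\mathcal AX),\qquad B_t=\sum_{s\le t}(\Lambda^{-1})_{ts}A_s.$$
The first $t$ rows of $\Lambda^{-1}$ depend only on $y_{<t}$. The likelihood is the product over $t$ of $(2\pi)^{-1/2}\Lambda_{tt}^{-1}e^{-\xi_t^2/2}$, and each factor is a density in $y_t$. So, given the past, $B_t$ is determined and $\xi_t$ is standard normal.

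Each singular value $s$ of $\mathcal A$ gives an eigenvalue $s^2/(\sigma^2+s^2/D)\le\min(D,s^2/\sigma^2)$ of $\mathcal A^*\Gamma^{-1}\mathcal A$. Hence, for every transcript,
$$\sum_t|\operatorname{tr}(B_th)|^2\le D\|h\|_F^2,\qquad\sum_t\|B_t\|_F^2\le S.\tag{5}$$
The first bound extends from $\mathbb S$ to all complex matrices $h$, by symmetrizing and separating real and imaginary parts. Taking $h=B_t$ shows that $\|B_t\|_F^2\le\min(D,S)$.

*Step 2: a complex martingale.* Let $\xi_t'$ be further independent standard normal variables, and set
$$\omega_t=\xi_t+\mathrm i\xi'_t,\qquad Z_t=\sum_{s\le t}\omega_sB_s.$$
The likelihood ratio of $X+h$ to $X$ is $\prod_t\exp(\xi_t\langle B_t,h\rangle-\frac12\langle B_t,h\rangle^2)$. This is the average of $\exp\operatorname{tr}(hZ_N)$ over $\xi'$. Therefore $\Phi(X+h)=\mathbb E[\phi\exp\operatorname{tr}(hZ_N)]$. As the $B_t$ are bounded, we may differentiate under the expectation to get
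$$\partial^\ell\Phi(X)=\mathbb E[\phi Z_N^\ell].\tag{6}$$

Since $\mathbb E\omega_t^j=0$ for all $j\ge1$, every polynomial in the entries of $Z_t$ is a martingale. Realizing the $\omega_t$ as increments of planar Brownian motion embeds $Z$ in a continuous martingale with quadratic variation at most $2S$. The Burkholder–Davis–Gundy inequality in Hilbert space then gives
$$\mathbb E\max_t\|Z_t\|_F^{2j}\le CS^j\tag{7}$$
for each fixed $j$. The trace bound follows, because $|\operatorname{tr}Z^\ell|\le\|Z\|_F^\ell$ for $\ell\ge2$.

*Step 3: increments.* Fix real unit vectors $u,u'$. The martingale $u^\top Z_t^\ell u'$ starts at zero. Its increment at time $t$ is $\omega_t\operatorname{tr}(B_tU_{t-1})+E_t$, where
$$U_t=\sum_{j=0}^{\ell-1}Z_t^ju'u^\top Z_t^{\ell-1-j},\qquad|E_t|\le\sum_{j=2}^\ell\binom\ell j|\omega_t|^j\|B_t\|_F^j\|Z_{t-1}\|_F^{\ell-j}.$$
For $j\ge2$ we have $\sum_t\|B_t\|_F^{2j}\le DS^{j-1}$. Together with (7), this gives $\sum_t\mathbb E|E_t|^2\le CDS^{\ell-1}$.

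*Step 4: the linear term.* The first bound in (5) requires the same matrix $h$ for every $t$, whereas $U_{t-1}$ varies. We use the dyadic decomposition of Rademacher and Menshov.

Let $n_*=\lfloor\log_2N\rfloor+2$. For a dyadic interval $I=(s,s']\subset(0,N]$, put $U_I=U_{s'}-U_s$. Each $U_{t-1}$ is the sum of $U_0$ and at most $n_*-1$ such increments. The Cauchy–Schwarz inequality and (5), applied pathwise, give
$$\sum_t|\operatorname{tr}(B_tU_{t-1})|^2\le n_*D\Big(\|U_0\|_F^2+\sum_I\|U_I\|_F^2\Big).$$
The process $U_t$ is a polynomial in $Z_t$, hence a martingale. So $U_0$ contributes at most $\mathbb E\|U_N\|_F^2\le CS^{\ell-1}$ to the expectation of the bracket, and so do the intervals of each fixed length. Combining this with Step 3,
$$\mathbb E|u^\top Z_N^\ell u'|^2\le Cn_*^2DS^{\ell-1}.$$
Now apply (6). ∎

**Proof of Lemma 3.5(a).** Fix $\tau$ and define
$$w_\ell(i,j)=p^{1-\ell}\,\mathbb E\big[v_i^\top\partial^\ell\Phi(X_\tau)v_j\big],$$
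which is symmetric in $i$ and $j$. Then
$$\frac d{d\tau}\mathbb E\Phi(X_\tau)=2(M_+)_{m,m+1}\,w_1(m,m+1).\tag{8}$$

The derivative of $X_\tau$ in the $s$-th coordinate of $v_i$ is $e_sg^\top+ge_s^\top$, where $g=\sum_{i'}J^\tau_{ii'}v_{i'}$. For $1\le i\le k$, Gaussian integration by parts in $v_i$ therefore gives
$$w_\ell(i,j)=2\sum_{|i'-i|\le1}J_{ii'}^\tau\,w_{\ell+1}(i',j)+\mathbf 1_{\{i=j\}}\,p^{-\ell}\,\mathbb E\operatorname{tr}\partial^\ell\Phi(X_\tau).\tag{9}$$

Call $\min(i,k+1-i)$ the depth of the index $i$. Identity (9) applies whenever one of the two indices has positive depth, and it lowers their total depth by at most one. The pair $(m,m+1)$ has total depth $k$. We can thus apply (9) $k$ times along every branch, starting from $w_1(m,m+1)$.

The result is a bounded number of terms with bounded coefficients. By Lemma 3.4, each term $w_{k+1}(i,j)$ is at most $C\log(2N)\sqrt{D\delta^k}$ in absolute value. Every trace term has $\ell\ge2$, since $m\ne m+1$, and is at most $C\delta^{\ell/2}\le C\delta$. Integrate (8) over $[-1,1]$ and take the supremum over $\phi$. ∎

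**Proof of Lemma 3.5(b).** Work under the prior with the plus sign, and write $J=J^1$. Let $\pi(y_{\le t}\mid V)$ be the likelihood, and put $o_j=\max_t\mathbb E\|A_tv_j\|^2\le1$. For $j\le k$, the score in $v_j$ is
$$s_{j,t}=\nabla_{v_j}\log\pi(y_{\le t}\mid V)=\frac2\sigma\sum_{t'\le t}g_{t'}A_{t'}\sum_iJ_{ji}v_i.$$
It is a martingale in $t$, so
$$\mathbb E\|s_{j,t}\|^2\le CS\max_{|i-j|\le1}o_i.\tag{10}$$

Because the algorithm is untargeted, $A_t$ depends on $V$ only through $y_{<t}$. Integration by parts in $v_j$ gives
$$\mathbb E\|A_tv_j\|^2=\frac1p\mathbb E\big[\operatorname{tr}A_t^2+v_j^\top A_t^2s_{j,t-1}\big]\le\frac1p+\frac12\mathbb E\|A_tv_j\|^2+\frac{\mathbb E\|s_{j,t-1}\|^2}{2p^2}.$$
Thus $o_j\le2/p+C\delta\max_{|i-j|\le1}o_i$ for $j\le k$. Iterating $k+1-j$ times yields $o_j\le C(p^{-1}+\delta^{k+1-j})$. By (10),
$$\mathbb E\|s_{0,N}\|^2\le CS(p^{-1}+\delta^k).$$

Since $m=0$, the likelihood under the other prior is $\pi(y\mid V^-)$, where $V^-$ is $V$ with $v_0$ negated. Any function $\Psi$ of a symmetric random vector $v$ satisfies $\mathbb E(\Psi(v)-\Psi(-v))^2\le4\operatorname{Var}\Psi(v)$. Applying this and the Gaussian Poincaré inequality to $v_0\mapsto\sqrt{\pi(y\mid V)}$, we obtain
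$$\mathbb E\int\Big(\sqrt{\pi(y\mid V)}-\sqrt{\pi(y\mid V^-)}\Big)^2dy\le\frac1p\mathbb E\|s_{0,N}\|^2\le C(\delta+p\delta^{k+1}).$$
The left side is the squared Hellinger distance between the two joint laws of $(V,y)$. The output is a function of $(c,y)$, hence of $(V,y)$, so the claim follows. ∎

### B.1. Proof of Theorem 3.1

By hypothesis, $(r-1)(2-\gamma)<1<r(2-\gamma)$.

*Upper bounds.* Use Algorithm 1 with $k=r$ in the targeted case and $k=r-1$ in the untargeted case. If $k=0$, output zero. By Proposition 2.1, the bias is at most $\varepsilon_k$ and the variance tends to zero uniformly. This bounds the minimax error, and Chebyshev's inequality bounds the half-length.

*Lower bounds.* Choose $\epsilon>0$ with $r(2-\gamma-2\epsilon)>1+\epsilon$. Apply Lemma 3.1 with $\sigma=d^{-\epsilon}$ and $q>1/\epsilon$. The simulation error tends to zero, and $\delta=d^{\gamma-2+2\epsilon+o(1)}$.

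In the targeted case, use Lemma 3.5(a) with $k=r$ and $D=d^{1+\epsilon}$. In the untargeted case, use Lemma 3.5(b) with $k=r-1$. In both cases $\Delta\to0$, uniformly over algorithms.

Condition each prior on the event in Lemma 3.3. We obtain two priors on $(\Pi,c)$, with $\Pi\in\mathcal P_d$, under which $\theta\to\pm\rho\varepsilon_k'$ in probability. The two laws of the original estimate $\hat\theta$ are within $o(1)$ in total variation.

Truncating $\hat\theta$ to $[-1,1]$ cannot increase its error, and after truncation $\mathbb E_+\hat\theta-\mathbb E_-\hat\theta\to0$. Therefore
$$\mathbb E_+(\theta-\hat\theta)+\mathbb E_-(\hat\theta-\theta)\to2\rho\varepsilon_k',$$
so the minimax error is at least $\rho\varepsilon_k'-o(1)$.

Similarly, $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge1-o(1)$. For fixed $h<\rho\varepsilon'_k$, the interval $\hat\theta\pm h$ thus has coverage at most $1/2+o(1)$ on some instance. Finally, let $\rho\uparrow1$, $\mu'\downarrow\mu$ and $L'\uparrow L$. ∎

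### B.2. Proof of Proposition 3.1

Apply Lemma 3.1 as above, now with $0<4\epsilon<2-\gamma$.

(a) The zero vector has risk at most one. For the lower bound, use the prior of Lemma 3.5(b) with $k=0$ and the plus sign. The proof of Lemma 3.3 shows that $\|(x^*,0)-\rho v_0\|\to0$ in probability. We may project $\hat x$ onto the unit ball. Integration by parts and (10) give
$$\mathbb E[(\hat x,0)^\top v_0]=p^{-1}\mathbb E[(\hat x,0)^\top s_{0,N}]=O(\sqrt\delta).$$
Under the conditioned prior, it follows that $\mathbb E\|\hat x-x^*\|^2\ge\rho^2-o(1)$. Let $\rho\uparrow1$.

(b) Use the priors of Lemma 3.5(a) with $k=2$ and $D=d^{1+\epsilon}$. For a nonadaptive algorithm, the $B_t$ are deterministic once its internal randomness is fixed. Distinct monomials in the $\omega_t$ are orthogonal, so
$$\mathbb E|u^\top Z_N^3u'|^2\le C\sum_{t_1,t_2,t_3}(u^\top B_{t_1}B_{t_2}B_{t_3}u')^2\le CD^2S.$$
The last step applies (5) to the sum over $t_1$, then to the sum over $t_3$ for each row of $B_{t_2}$, and then to the sum over $t_2$.

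By (6), $|w_3(i,j)|\le CD\sqrt S/p^2\to0$. The expansion (8)–(9) now gives $\Delta\to0$, and the argument of Section B.1 yields the lower bound $\varepsilon_2$. ∎
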